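# Anytime Last Iterates in Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected subgradient descent can finish above its best iterate. Dewasurendra (2026) bounded this excess by $2rL\rho$, where $r$ is the rank of the trajectory, $L$ is the Lipschitz constant, and $\rho$ is the longest step. We prove, in any Hilbert space and for arbitrary adaptive steps, that $2r$ can be replaced by $\min\{r,\ k+3+\frac12\log(1+\omega_k/\rho)\}$ for every $k$. Here $\omega_k$ is at most the distance by which the trajectory strays from a $k$-dimensional affine space through the last iterate. It vanishes whenever the domain is nonnegative and the last iterate is $k$-sparse, whatever the rank. The coefficient of the logarithm is optimal, and that of $k$ is optimal within a factor of two. A second bound allows curved manifolds in place of affine spaces. With a matching construction, we determine the worst-case last-iterate error of the standard convex and strongly convex schedules on each bounded convex domain, up to universal constants. We also remove the horizon logarithm, in any ambient dimension, for objectives that grow linearly away from a low-dimensional manifold.

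## 1 Introduction

The usual anytime schedules for projected subgradient descent are $\eta_t\asymp t^{-1/2}$ for convex objectives and $\eta_t\asymp t^{-1}$ for strongly convex ones. Their last iterates miss the optimal rates by a factor $\log n$ (Shamir and Zhang, 2013; Harvey et al., 2019). Knowing the horizon repairs this (Jain et al., 2021; Zamani and Glineur, 2025). Without that knowledge, every predetermined schedule loses a power of $\log n$ when the dimension is unrestricted (Kornowski and Shamir, 2026; de Feo, 2026).

Koren and Segal (2020) asked what happens in fixed dimension. For a constant step $\eta$ in $\mathbb R^d$, Beretta et al. (2026a) showed that the last value exceeds the best by at most $d\eta L^2$, and that $(d-2)\eta L^2/8$ can occur. Dewasurendra (2026) extended the upper bound to arbitrary steps, in the form $2rL\rho$, and deduced anytime rates $O(d/\sqrt n)$ and $O(d/n)$.

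These bounds count every direction in which the iterates move, however little. A run that follows a line while oscillating slightly in all other coordinates has full rank. So can a run that follows a smooth curve. For such runs in high dimension, the rank bounds give nothing beyond $\log n$.

We show that only the large-scale dimension of the run is charged linearly. Motion in all remaining directions costs the logarithm of its size, measured in steps.

**Contributions.** For any suffix $x_s,\dots,x_n$ and any $k\ge0$, we prove

$$f(x_n)-\min_{s\le t\le n}f(x_t)\le L\rho\,\min\Big\{r,\ k+3+\tfrac12\log\Big(1+\frac{\omega_k}{\rho}\Big)\Big\}, \tag{1}$$

where $\omega_k$ is the width defined in (4). This inequality and its curved version have three main consequences.

- On every convex domain of diameter $D$ with Kolmogorov widths $W_k$, the worst-case error of $\eta_t=D/(L\sqrt t)$ has exact order
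$$\frac{DL}{\sqrt n}\min_{k\ge0}\Big\{k+1+\log\Big(1+\frac{W_k\sqrt n}{D}\Big)\Big\}.$$
An analogous formula holds under strong convexity.
- If $f$ grows at rate $\gamma$ away from a $k$-dimensional manifold, the factor $\log n$ becomes $k+1+\log(L/\gamma)$ plus a curvature term.
- On a nonnegative domain, a $k$-sparse last iterate is within $(k+3)L\rho$ of the best value. Earlier iterates may be dense.

All results concern exact subgradients.

## 2 Setting

Let $\mathcal X$ be a nonempty closed convex subset of a real Hilbert space. Let $f$ be convex and continuous on an open convex set containing $\mathcal X$. Assume that all subgradients at points of $\mathcal X$ have norm at most $L$, so $f$ is $L$-Lipschitz on $\mathcal X$. A run starts at $x_1\in\mathcal X$ and follows

$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad g_t\in\partial f(x_t),\quad \eta_t>0. \tag{2}$$

The steps and subgradients may be chosen in any way. For each $z\in\mathcal X$, nonexpansiveness of the projection yields

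$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2+\eta_t^2\|g_t\|^2-2\eta_t\{f(x_t)-f(z)\}. \tag{3}$$

Fix $1\le s<n$ and any $\rho>0$ with $\eta_t\|g_t\|\le\rho$ for $s\le t<n$. Put

$$\Delta=f(x_n)-\min_{s\le t\le n}f(x_t),\qquad r=\dim\operatorname{span}\{x_t-x_n:s\le t\le n\},$$

$$\mathcal A=\{x_t-x_n:\ s\le t\le n,\ f(x_t)\le f(x_n)\}.$$

For a subspace $V$, let $Q_V$ be the orthogonal projection onto $V^\perp$. The *obtuse widths* $\omega_k\ge0$ of the suffix are defined by

$$\omega_k^2=\inf_{\dim V\le k}\ \max_{u,v\in\mathcal A}\ \{-\langle Q_Vu,Q_Vv\rangle\}. \tag{4}$$

The maximum is nonnegative because $0\in\mathcal A$. By Cauchy–Schwarz, $\omega_k\le\max_{u\in\mathcal A}\operatorname{dist}(u,V)$ whenever $\dim V\le k$. In particular, $\omega_r=0$.

Logarithms are natural unless a base is shown, and $\asymp$ hides universal constants.

## 3 A Width-Adaptive Conversion

**Theorem 1 (Width-adaptive conversion).** *For every run, every suffix and every integer $k\ge0$,*

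$$\Delta\le L\rho\Big\{k+3+\frac12\log\Big(1+\frac{\omega_k}{\rho}\Big)\Big\}. \tag{5}$$

*Moreover,*

$$\Delta\le rL\rho. \tag{6}$$

In the proofs of this section we divide points by $\rho$ and values by $L\rho$, and multiply steps by $L/\rho$. This preserves (2) and makes $L=\rho=1$. Writing $f_t=f(x_t)$ and $b_t=\eta_t\|g_t\|$, we then have

$$f_{t+1}-f_t\le\|x_{t+1}-x_t\|\le b_t\le\min\{1,\eta_t\}. \tag{7}$$

For a depth $0<q\le\Delta$, let $\tau(q)$ be the last time in the suffix with $f_t\le f_n-q$. Set

$$v(q)=x_{\tau(q)}-x_n\in\mathcal A,\qquad T(q)=\sum_{t=\tau(q)}^{n-1}\eta_t .$$

The next lemma shows that these vectors are obtuse with a margin growing exponentially in the depth.

**Lemma 2 (Last exits with a margin).** *Let $1\le q\le\Delta$.*

1. *If $z\in\mathcal X$, $\varepsilon\ge0$ and $f(z)\le f_n-q-1-\varepsilon$, then $\langle v(q),z-x_n\rangle\le-\varepsilon T(q)$.*
2. *$\|v(q)\|^2\le T(q)$.*
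3. *$1+2T(q)\ge e^{4(q-1)}$.*

*Proof.* Write $\tau=\tau(q)$, $\theta=f_n-q$ and $a=\theta-f_\tau$. Since $f_t>\theta$ for $t>\tau$, (7) gives $0\le a<1$.

*Part 1.* The midpoint $c=(x_\tau+z)/2$ satisfies $f(c)\le\theta-(1+a+\varepsilon)/2$. Summing (3) with comparator $c$ gives

$$\langle v(q),z-x_n\rangle=\|x_n-c\|^2-\|x_\tau-c\|^2\le-\varepsilon T(q)-\sum_{t=\tau}^{n-1}e_t,$$

where $e_t=\eta_t\{2(f_t-\theta)+1+a\}-b_t^2$. By (7),

$$e_\tau\ge b_\tau(1-a-b_\tau)\ge-a.$$

For $t>\tau$,

$$e_t\ge b_t(1+a-b_t)\ge\min\{a,b_t\}.$$

The last step is clear if $b_t\le a$. Otherwise it is the inequality $(1-b_t)(b_t-a)\ge0$. Also

$$\sum_{t=\tau+1}^{n-1}b_t\ge f_n-f_{\tau+1}\ge q+a-1\ge a.$$

Hence the terms $e_t$ with $t>\tau$ total at least $a$, and $\sum_te_t\ge0$.

*Part 2.* Sum (3) with comparator $x_\tau$, using $f_t\ge f_\tau$ and $b_t^2\le\eta_t$.

*Part 3.* We use the moving comparator of Zamani and Glineur (2025). Define $\pi_n=1$ and, going backward, $\pi_t=\pi_{t+1}+\eta_t/\pi_{t+1}$. Put $\lambda_t=\pi_{t+1}/\pi_t$. Starting from $z_\tau=x_\tau$ and $\zeta_\tau=f_\tau$, let

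$$z_{t+1}=\lambda_tz_t+(1-\lambda_t)x_t,\qquad \zeta_{t+1}=\lambda_t\zeta_t+(1-\lambda_t)f_t.$$

Convexity gives $f(z_t)\le\zeta_t$. The definitions give

$$x_t-z_{t+1}=\lambda_t(x_t-z_t),\qquad \zeta_{t+1}-\zeta_t=\frac{\eta_t}{\pi_{t+1}^2}(f_t-\zeta_{t+1}).$$

Let $\Phi_t=\zeta_t+\|x_t-z_t\|^2/(2\pi_t^2)$. Dividing (3), with comparator $z_{t+1}$, by $2\pi_{t+1}^2$ shows that

$$\Phi_{t+1}\le\Phi_t+\frac{b_t^2}{2\pi_{t+1}^2}.$$

At the endpoints, $\Phi_\tau=f_\tau$ and $f_n\le\zeta_n+\|x_n-z_n\|\le\Phi_n+\frac12$.

Put $M_t=\sum_{l=t}^{n-1}b_l^2$ and $\phi(u)=1/(1+2u)$. From $\pi_t^2\ge\pi_{t+1}^2+2\eta_t$ we get $\pi_t^{-2}\le\phi(M_t)$. Since $\phi$ decreases and $b_t^2\le1$,

$$b_t^2\phi(M_{t+1})\le\int_{M_{t+1}}^{M_t}\phi(u)\,du+\phi(M_{t+1})-\phi(M_t).$$

Summing yields $q\le f_n-f_\tau\le1+\frac14\log(1+2M_\tau)$. Finally, $M_\tau\le T(q)$. □

*Proof of Theorem 1.* For (5), take $w\ge0$ and $V$ with $\dim V\le k$ such that $\langle Q_Vu,Q_Vv\rangle\ge-w^2$ for all $u,v\in\mathcal A$. Define

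$$\varepsilon_j=\tfrac13e^{-4j},\qquad q_0=\tfrac32+\tfrac12\log(1+w),\qquad q_{j+1}=q_j+1+\varepsilon_j.$$

As $\sum_j\varepsilon_j<\frac12$, we have $q_{k+1}\le k+3+\frac12\log(1+w)$.

Suppose $\Delta\ge q_{k+1}$. Part 3 of Lemma 2 gives

$$T(q_j)\ge\tfrac12\{e^{2+4j}(1+w)^2-1\}>3e^{4j}w^2.$$

Part 1 then gives $\langle v(q_j),v(q_i)\rangle<-w^2$ for $0\le j<i\le k+1$. The projections of these $k+2$ vectors onto $V$ therefore have pairwise negative inner products. This contradicts Lemma 10. Letting $w\downarrow\omega_k$ proves (5).

For (6), fix $s$ and take the smallest $n$ for which $\Delta>r$. Then $r\ge1$. Minimality forces $c:=f_n-f_{n-1}>0$, and $c\le1$ by (7).

Put $v_j=v(\Delta-j)$ for $0\le j<r$. These vectors have pairwise nonpositive inner products by part 1 of Lemma 2. Let $g$ be the projection of a subgradient at $x_n$ onto the span defining $r$, and let $u=x_{n-1}-x_n$. All the depths exceed one, so

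$$\langle g,v_j\rangle<-1,\qquad\langle g,u\rangle\le-c.$$

Write $\eta=\eta_{n-1}$ and $b=b_{n-1}$. The optimality condition of the last projection and the subgradient inequality at $x_{n-1}$ give

$$\langle u,v_j\rangle\le\eta\langle g_{n-1},v_j-u\rangle+\eta\langle g_{n-1},u\rangle\le-\eta(1-c)+b^2\le b(b-1+c)\le c.$$

Thus $u'=u+cg$ satisfies $\langle u',v_j\rangle<0$ and $\langle g,u'\rangle\le0$. For small $\varepsilon>0$, the $r+1$ vectors $v_0,\dots,v_{r-1},u'-\varepsilon g$ have pairwise nonpositive inner products and lie in the open halfspace $\langle g,\cdot\rangle<0$. They all belong to an $r$-dimensional space, which again contradicts Lemma 10. □

There is little room left in the two leading coefficients.

**Proposition 3 (Coefficients).** *For each $\delta>0$, there are unit-step runs with $L=\rho=1$, arbitrarily large $\Delta$, and $\Delta\ge(\frac12-\delta)r$. There are also such runs with $\Delta\ge(\frac12-\delta)\log(1+\omega_0)$.*

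Appendix D has the proof. Because (4) counts only negative correlations, $\omega_k$ can vanish even when the run is far from every $k$-dimensional affine space.

**Corollary 4 (Sparse endpoints).** *Suppose $\mathcal X\subseteq[0,\infty)^d$ and $x_n$ has at most $k$ nonzero coordinates. Then $\Delta\le(k+3)L\rho$. The same holds if $\mathcal X\subseteq[0,1]^d$ and at most $k$ coordinates of $x_n$ lie in $(0,1)$.*

*Proof.* Let $V$ be spanned by those coordinates. In each remaining coordinate, all vectors of $\mathcal X-x_n$ have the same weak sign. Hence $\omega_k=0$. □

The margin in Lemma 2 also absorbs curvature.

**Theorem 5 (Curved conversion).** *Let $\dim V\le k$, $w\ge0$ and $R,D>0$. Suppose that every $u\in\mathcal A$ satisfies $\|u\|\le D$ and $\operatorname{dist}(u,V)\le w+\|u\|^2/R$. Then*

$$\Delta\le L\rho\Big\{4k+18+6\log\Big(1+\frac w\rho\Big)+6\log\Big(1+\frac DR\Big)\Big\}. \tag{8}$$

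*Proof.* Let $m=\lfloor\Delta/2\rfloor$, and put $v_j=v(2j)$ and $T_j=T(2j)$ for $1\le j\le m$. By Lemma 2,

$$\langle v_j,v_i\rangle\le-T_j\quad(j<i),\qquad \|Q_Vv_j\|\le w+T_j/R.$$

In particular, $T_j\le D^2$ for $j<m$.

Sum (3) from time $\tau(2j+2)$, with that iterate as comparator. All function gaps are nonnegative, and those from time $\tau(2j)$ onward exceed one. Hence $0\le T_{j+1}-2T_j$. Also $T_1\ge2$ by (7), so $T_j\ge2^j$.

By this doubling, at most $2+2\log_2(1+w)$ indices have $T_j\le4w^2$. At most $4+2\log_2(1+D/R)$ have $T_j\ge R^2/4$. Split the other indices into two groups.

- If $j<i$ and $T_j,T_i\le wR$, then $\|Q_Vv_j\|\|Q_Vv_i\|\le4w^2<T_j$.
- If $j<i$ and $T_j,T_i>wR$, then $\|Q_Vv_j\|\|Q_Vv_i\|\le4T_jT_i/R^2<T_j$.

Within each group, the projections onto $V$ have pairwise negative inner products. Each group thus has at most $k+1$ members. Add the four counts and use $\Delta<2m+2$ and $4/\log2<6$. □

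## 4 Convex Anytime Rates

From now on, $\mathcal X$ has diameter $D\in(0,\infty)$ and $f^*=\min_{\mathcal X}f$. Its Kolmogorov widths and its *dimension at scale $\varepsilon$* are

$$W_k=\inf_A\sup_{x\in\mathcal X}\operatorname{dist}(x,A),\qquad \Lambda(\varepsilon)=\min_{k\ge0}\Big\{k+1+\log\Big(1+\frac{W_k}{\varepsilon}\Big)\Big\},$$

where $A$ ranges over affine spaces of dimension at most $k$. Every run has $\omega_k\le2W_k$.

Take $\eta_t=D/(L\sqrt t)$, $n\ge4$ and $s=\lfloor n/2\rfloor$. The standard estimates in Appendix B give

$$\min_{s\le t\le n}f(x_t)-f^*\le6L^2\eta_n,\qquad \max_{s\le t<n}\eta_t\|g_t\|\le4L\eta_n. \tag{9}$$

Let $\mathcal E_n(\mathcal X)$ be the supremum of $f(x_n)-f^*$ over objectives, starting points and subgradient choices on this one domain.

**Theorem 6 (The rate on every domain).** *For every such $\mathcal X$ and every $n\ge4$,*

$$\mathcal E_n(\mathcal X)\asymp\frac{DL}{\sqrt n}\,\Lambda\Big(\frac D{\sqrt n}\Big). \tag{10}$$

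*Proof of the upper bound.* Apply (5) with $\rho=4L\eta_n$ and add (9). For every $k$,

$$f(x_n)-f^*\le L^2\eta_n\Big\{4k+18+2\log\Big(1+\frac{W_k}{2L\eta_n}\Big)\Big\}.$$

Minimizing over $k$ gives at most $18L^2\eta_n\Lambda(L\eta_n)$. □

The lower bound and the next corollary are proved in Appendix D.

**Corollary 7 (Three regimes).** *Fix $\mathcal X$ and $L$.*

1. *$\mathcal E_n(\mathcal X)=O(1/\sqrt n)$ if and only if $\mathcal X$ is finite-dimensional.*
2. *$\mathcal E_n(\mathcal X)=o(\log n/\sqrt n)$ if and only if $W_k^{1/k}\to0$.*
3. *If $W_k^{1/k}\to1$, then $\mathcal E_n(\mathcal X)=(\frac14+o(1))DL\log n/\sqrt n$.*

Intermediate rates occur. If $\log(1/W_k)\asymp k^p$ for large $k$, with $p>1$, then (10) has order $(\log n)^{1/p}/\sqrt n$. For a ball in $\mathbb R^d$, the factor $\Lambda$ has the familiar order $\min\{d,\log n\}$.

The objective can supply low-dimensional structure even when the domain has none. Call a nonempty set $M$ *$(k,R)$-regular* if each $y\in M$ has a subspace $V_y$ of dimension at most $k$ with

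$$\operatorname{dist}(y'-y,V_y)\le\frac{\|y'-y\|^2}{2R}\qquad\text{for all }y'\in M.$$

A $k$-dimensional affine space qualifies for every $R$. A closed $k$-dimensional submanifold of $\mathbb R^d$ qualifies if its reach is at least $R$ (Federer, 1959, Theorem 4.18).

**Corollary 8 (Growth away from a manifold).** *Let $M$ be $(k,R)$-regular and $0<\gamma\le L$. Suppose $f(x)-f^*\ge\gamma\operatorname{dist}(x,M)$ on $\mathcal X$. Then, for $n\ge4$ and a universal constant $C$,*

$$f(x_n)-f^*\le CL^2\eta_n\Big\{k+1+\log\frac L\gamma+\log\Big(1+\frac DR\Big)\Big\}. \tag{24}$$

*For affine $M$, the factor $k+1+\log(L/\gamma)$ is attained, up to a universal constant, on the unit ball of $\ell^2$ for all large $n$.*

*Proof.* Assume $E=f(x_n)-f^*>0$ and put $w=2E/\gamma$. Each iterate with value at most $f(x_n)$ is within $w$ of a point of $M$. Let $y$ be such a point for $x_n$. For $u\in\mathcal A$,

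$$\operatorname{dist}(u,V_y)\le2w+\frac{(\|u\|+2w)^2}{2R}.$$

If $w\le R$, this is at most $6w+\|u\|^2/R$. If $w>R$, the latter bound on $\operatorname{dist}(u,V_y)$ follows instead from $\|u\|\le R+\|u\|^2/R$.

Put $Z=E/(L^2\eta_n)$. Theorem 5 and (9) give

$$Z\le16k+78+24\log(1+3Z)+24\log(L/\gamma)+24\log(1+D/R).$$

Since $24\log(1+3Z)\le Z/2+O(1)$, the bound follows. The examples are in Appendix D. □

The algorithm does not use $M$ or $\gamma$. The growth condition is a global form of the normal sharpness in partial smoothness (Lewis, 2002).

For example, let $f=h+\lambda\|\cdot\|_1$ with $h$ convex, and let $x^*\in\mathcal X$ have support $S$. Suppose some $g\in\partial h(x^*)$ has $g_i=-\lambda\operatorname{sign}(x_i^*)$ on $S$ and $|g_i|\le\lambda-\gamma$ elsewhere. Then

$$f(x)-f(x^*)\ge\langle g,x\rangle+\lambda\|x\|_1\ge\gamma\|x_{S^c}\|_1.$$

The corollary applies with $k=|S|$, although no iterate need be sparse.

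## 5 Strongly Convex Anytime Rates

Suppose now that $f(y)\ge f(x)+\langle g,y-x\rangle+\frac\mu2\|y-x\|^2$ for $x,y\in\mathcal X$ and $g\in\partial f(x)$. Let $\mathcal E_n^\mu(\mathcal X)$ be the worst-case error over this class.

**Theorem 9 (Strongly convex schedules).** *Let $n\ge4$ and let $\eta_t=1/(\mu t)$ or $\eta_t=2/\{\mu(t+1)\}$. Every run satisfies*

$$f(x_n)-f^*\le18L^2\eta_n\Lambda(L\eta_n).$$

*If $L/n\le\mu D\le L/2$, then $\mathcal E_n^\mu(\mathcal X)\asymp L^2\eta_n\Lambda(L\eta_n)$. The upper bound of Corollary 8 also holds for these schedules.*

*Proof.* Appendix B shows that (9) holds for both schedules. The upper bounds of Section 4 used nothing else about the steps. The lower bound is in Appendix D. □

The restrictions on $\mu D$ serve only the lower bound. They leave room for one step inside the domain, and for a quadratic term within the Lipschitz constant.

## 6 Discussion

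Table 1 compares the results. The first four rows concern $\Delta/(L\rho)$, and the last two concern $\{f(x_n)-f^*\}/(L^2\eta_n)$.

Table 1: Last-iterate factors for deterministic projected subgradient descent.

| Setting | Earlier general bound | This paper |
|---|---|---|
| Rank $r$, arbitrary steps | $2r$ | $r$ |
| Lower bound in $\mathbb R^d$ | $(d-2)/8$ | $(\frac12-o(1))d$ |
| Width $\omega_k$ | $O(\min\{r,\log n\})$ | $k+3+\frac12\log(1+\omega_k/\rho)$ |
| Nonnegative domain, $k$-sparse $x_n$ | $O(\min\{r,\log n\})$ | $k+3$ |
| A given domain | $O(\min\{d,\log n\})$ | $\Theta(\Lambda(L\eta_n))$ |
| Growth off a $k$-dimensional affine space | $O(\min\{d,\log n\})$ | $O(k+1+\log(L/\gamma))$ |

**Relation to the rank conversion.** Last exits, midpoint comparators and the count of obtuse vectors come from Beretta et al. (2026a). The normalization by realized steps and the use of a late suffix come from Dewasurendra (2026). Those proofs use the signs of the inner products. We keep their sizes, which lets obtuseness survive projection onto a subspace that does not contain the run.

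**Where the hard instances come from.** Beretta et al. (2026a) raise the objective by oscillating on geometrically separated time scales. We use this idea with triangular affine pieces like those of Harvey et al. (2019). We confine the oscillation to a few separate coordinates, so that each stage needs only one further dimension. One family then covers both coefficients in (5) and all three schedules.

**Limits.** The optimal coefficient of $k$ lies between $\frac12$ and $1$, and we do not determine it. We do not claim that the curvature term is sharp. Our lower bounds select different subgradients at the same minimizer at different times, as (2) permits. General stochastic oracles are excluded for a reason: with bounded noise, an unbounded loss occurs already in the plane (Beretta et al., 2026b).

## 7 Conclusion

The gap between the last and best iterates is governed by the dimension of the run at scales well above one step. Thin directions and curvature cost only logarithms, and directions of one sign cost nothing. For the standard schedules, the resulting bound has the correct order on each bounded convex domain separately.

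## A Two Geometric Lemmas

Both facts are classical. See Perel'man (1987) for sharper inequalities of the second kind.

**Lemma 10 (Obtuse families).** *Vectors that lie in an open halfspace $\langle g,\cdot\rangle<0$ and have pairwise nonpositive inner products are linearly independent. Hence a $k$-dimensional space contains at most $k+1$ vectors with pairwise negative inner products.*

*Proof.* Write a linear relation as $y=\sum_{i\in I}\alpha_iv_i=\sum_{j\in J}\alpha_jv_j$, with $I,J$ disjoint and all coefficients positive. Multiplying the two expressions gives $\|y\|^2\le0$, so $y=0$. Pairing with $g$ shows that $I$ and $J$ are empty. For the second claim, use one of the vectors as $g$. □

**Lemma 11 (Wide sets contain balls).** *If $W_k>0$, then $\mathcal X$ contains a $(k+1)$-dimensional ball of radius $W_k/(2k+4)$.*

*Proof.* Since $W_k>0$, the set $\mathcal X$ contains a nondegenerate $(k+1)$-simplex. Choose one whose volume is at least half the supremum. Let $h_i$ be its altitude from vertex $i$, and let $A_i$ be the affine hull of the opposite facet.

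Replacing vertex $i$ by any $x\in\mathcal X$ at most doubles the volume. So $\operatorname{dist}(x,A_i)\le2h_i$, and hence $h_i\ge W_k/2$. The centroid has distance $h_i/(k+2)$ from $A_i$ for every $i$. □

## B Suffix Bounds

We verify (9). All three schedules are nonincreasing with $t\eta_t$ nondecreasing. Since $s\ge n/4$, this gives $\eta_s\le4\eta_n$, which proves the second inequality.

Let $x^*$ be a minimizer, $\delta_t=f(x_t)-f^*$ and $U_t=\|x_t-x^*\|^2$.

### B.1 The convex schedule

Divide (3), with $z=x^*$, by $2\eta_t$ and sum by parts using $U_t\le D^2$. For any $s<n$,

$$\min_{s\le t<n}\delta_t\le\frac{D^2}{2(n-s)\eta_{n-1}}+\frac{L^2\eta_s}{2}. \tag{11}$$

At $s=\lfloor n/2\rfloor$, each term is at most $DL/\sqrt n=L^2\eta_n$.

### B.2 The strongly convex schedules

Strong convexity gives $\delta_t\ge\mu U_t/2$ and

$$\delta_t\le\frac{\eta_t^{-1}-\mu}{2}U_t-\frac{U_{t+1}}{2\eta_t}+\frac{\eta_tL^2}{2}. \tag{12}$$

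For $\eta_t=2/\{\mu(t+1)\}$, multiply (12) by $t$ and telescope, as in Lacoste-Julien et al. (2012). This yields $\sum_{t\le n}t\delta_t\le nL^2/\mu$. At least $n/2$ indices lie in $[n/2,n]$, so one of them has $\delta_t\le4L^2/(\mu n)\le4L^2\eta_n$.

For $\eta_t=1/(\mu t)$, subtract $\delta_t/2\ge\mu U_t/4$ from (12) and multiply by $2\sqrt t$. Bernoulli's inequality gives $\sqrt t\,(t-\frac32)\le(t-1)^{3/2}$, so

$$\sqrt t\,\delta_t\le\mu(t-1)^{3/2}U_t-\mu t^{3/2}U_{t+1}+\frac{L^2}{\mu\sqrt t}.$$

Thus $\sum_{t\le n}\sqrt t\,\delta_t\le2\sqrt n\,L^2/\mu$, and some $t\in[n/2,n]$ has $\delta_t\le4\sqrt2\,L^2\eta_n$.

## C The Hard Instances

**Proposition 12.** *Fix $\beta>1$, $\theta\in(0,1)$ and an integer $J\ge20$. Put $\varepsilon=1/J$ and assume*

$$\kappa:=1-2\varepsilon-\frac{(1+\varepsilon)\theta}{2(1-\theta)(\beta-1)}>0.$$

*There is $B=B(\beta,\theta,J)$ with the following property. Let $\eta_t>0$ be nonincreasing with $t\eta_t$ nondecreasing. Let $G>0$, let $m\ge1$ and $n\ge B\beta^m$ be integers, and let $0\le\mu\le2/(n\eta_n)$.*

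*Then, in dimension at most $m+B\log(m+1)$, there is $f=\frac\mu2\|\cdot\|^2+\varphi$, with $\varphi$ convex and $G$-Lipschitz, that is minimized at $0$. It has an unprojected run from $x_1=0$ with*

$$f(x_n)-f(0)\ge\tfrac12(1-10\varepsilon)\kappa\theta\,m\,G^2\eta_n,\qquad \max_{t\le n}\|x_t\|\le BG\eta_n\beta^{m/2}. \tag{13}$$

*Each nonzero iterate up to time $n$ has $f(x_t)-f(0)\ge G^2\eta_n/B$.*

*Proof.* Replacing $f(x)$ by $G^2f(x/G)$ preserves the steps and $\mu$, so assume $G=1$. Write

$$\eta=\eta_n,\qquad \sigma=\tfrac12(1-10\varepsilon)\eta,\qquad N=\lfloor\varepsilon n/4\rfloor.$$

Taking $B$ large ensures $N\ge1$. The hypotheses give

$$\eta\le\eta_t\le(1+\varepsilon)\eta\quad(n-N\le t\le n),\qquad \mu\eta N\le\varepsilon/2. \tag{14}$$

A point will be $x=(y,z)$, where $y\in\mathbb R^m$ moves slowly and $z$ oscillates.

*Blocks.* For a large constant $Y$, and for $1\le j\le m$ and $1\le l\le J$, put

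$$Y_j=Y\eta\beta^{(m-j)/2},\qquad a_j=\frac{\theta\sigma}{Y_j},\qquad p_{jl}=\frac{(1-\theta)\sigma J}{lY_j},\qquad S_{jl}=\frac{Y_j}{Jp_{jl}}.$$

Then

$$\sum_{l=1}^JS_{jl}=\frac{(1+\varepsilon)Y_j^2}{2(1-\theta)\sigma}. \tag{15}$$

Define the linear functions

$$F(y)=\sum_{i=1}^ma_iy(i),\qquad A_{jl}(y)=\sum_{i<j}a_iy(i)-p_{jl}\,y(j).$$

Choose $Y$, depending only on $\beta,\theta,J$, so that all their slopes have norm at most $\varepsilon$ and every $S_{jl}\ge2\eta/\varepsilon$. This is possible because $\sum_jY_j^{-2}$ is a geometric sum. By (15), $\sum_{j,l}S_{jl}$ is at most a constant times $\eta\beta^m$. For large $B$ it is at most $\eta(N-1)$.

Working backward from time $n-1$, choose consecutive time blocks $I_{jl}$, ordered lexicographically, with

$$(1-\varepsilon)S_{jl}\le\sum_{t\in I_{jl}}\eta_t\le S_{jl}.$$

They exist because each step in the window is at most $\varepsilon S_{jl}$. Together they contain at most $N-1$ times. Add a singleton block $\{t_0\}$ just before them and the singleton block $\{n\}$ after them. Set $A_t=A_{jl}$ for $t\in I_{jl}$, $A_{t_0}\equiv-\sigma$ and $A_n=F$.

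*The slow coordinates.* Let $y_{t_0}=0$ and $y_{t+1}=(1-\mu\eta_t)y_t-\eta_t\nabla A_t$.

Coordinate $j$ is zero until $I_{j1}$ begins. It lies in $[0,lY_j/J]$ during $I_{jl}$, and never exceeds $Y_j$. Its own blocks add at least $(1-\varepsilon)Y_j$. By (14), the factors $1-\mu\eta_t$ remove at most $\varepsilon Y_j$ in total. By (15), the later blocks remove at most

$$a_j\sum_{i>j}\sum_lS_{il}\le\frac{(1+\varepsilon)\theta}{2(1-\theta)(\beta-1)}\,Y_j.$$

So $y_t(j)\ge\kappa Y_j$ at all times after $I_{jJ}$, up to $n$. In particular, every $y_t$ is nonnegative and $F(y_n)\ge\kappa\theta\sigma m$.

On the nonnegative orthant, every $A_t$ is at most $F$. For $t\in I_{jl}$,

$$F(y_t)-A_t(y_t)=(a_j+p_{jl})\,y_t(j)\le\sigma,$$

and the bound $F(y_t)-A_t(y_t)\le\sigma$ also holds at $t_0$ and $n$. Hence, for $t_0\le t,t'\le n$,

$$A_t(y_{t'})\le A_{t'}(y_{t'})+\sigma,\qquad A_t(y_t)\ge-\sigma. \tag{16}$$

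*The oscillating coordinates.* Choose $2(mJ+2)$ unit vectors whose pairwise inner products are at most $\varepsilon$ in absolute value. Two independent normalized random sign vectors in dimension $p$ violate this with probability at most $2e^{-p\varepsilon^2/2}$. By a union bound, dimension $O_\varepsilon(\log(m+1))$ suffices.

Give each block two vectors of its own, and let $e_t$ alternate between them within the block. Let $e_{n+1}$ be the second vector of the last block. Then $e_{t+1}\ne e_t$ for all $t$. With $\lambda=(1-2\varepsilon)\eta/\sqrt2$, set

$$z_t=\lambda(e_t-e_{t_0}),\qquad h_t=\frac{z_t-z_{t+1}}{\eta_t}-\mu z_t.$$

Any two of the unit vectors are at distance at most $\sqrt{2(1+\varepsilon)}$. Using (14),

$$\|h_t\|\le(1-2\varepsilon)(1+\varepsilon/2)^2\le1-\varepsilon.$$

If $e_{t'}\ne e_t$, then $\langle e_t-e_{t+1},e_t-e_{t'}\rangle\ge1-3\varepsilon$. Therefore

$$\langle h_t,z_t-z_{t'}\rangle\ge\lambda^2\Big\{\frac{1-3\varepsilon}{(1+\varepsilon)\eta}-2(1+\varepsilon)\mu\Big\}\ge\frac{\lambda^2}{\eta}(1-6\varepsilon)\ge\sigma. \tag{17}$$

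*The objective.* Put $x_t=(y_t,z_t)$ and

$$\ell_t(y,z)=A_t(y)+\langle h_t,z-z_t\rangle,\qquad\varphi=\max\{-\sigma,\ell_{t_0},\dots,\ell_n\}.$$

All slopes have norm at most one. If $e_t\ne e_{t'}$, then (16) and (17) give $\ell_t(x_{t'})\le\ell_{t'}(x_{t'})$. If $e_t=e_{t'}$, the two times share a block and equality holds. Also $\ell_t(x_t)\ge-\sigma$.

Thus $\ell_t$ is active at $x_t$, and $g_t=\mu x_t+(\nabla A_t,h_t)$ belongs to $\partial f(x_t)$. By construction, $x_{t+1}=x_t-\eta_tg_t$.

Since $x_{t_0}=0$, we have $f(0)=-\sigma=\min f$. The run can therefore wait at $0$ with the zero subgradient until time $t_0$. At the end, $f(x_n)\ge F(y_n)\ge\kappa\theta\sigma m$. The radius bound follows from $\|y_t\|^2\le\sum_jY_j^2$ and $\|z_t\|\le2\eta$. Finally, $A_t(y_t)\ge-(1-\theta)\sigma$ for $t>t_0$, so $f(x_t)-f(0)\ge\theta\sigma$ at these times. □

## D Lower Bounds

We use two parameter choices in Proposition 12.

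- **Choice I:** $\theta=1-\beta^{-1/2}$. Then $\kappa\theta\to1$ as $\beta\to\infty$ and $\varepsilon\to0$.
- **Choice II:** $\theta=1-\beta^{-1}$. Then $\kappa=(1-5\varepsilon)/2$, and $\kappa\theta/\log\beta\to\frac12$ as $\beta\to1$ and $\varepsilon\to0$.

### D.1 Proof of Proposition 3

Take $\eta_t=G=1$, $\mu=0$ and $s=1$, and let $m\to\infty$. Since $r\le m+B\log(m+1)$, Choice I gives the first claim. Since $\omega_0\le2B\beta^{m/2}$, Choice II gives the second. □

### D.2 Lower bounds in Theorems 6 and 9

Put $\mu=0$ in the convex case, and write $\Lambda=\Lambda(L\eta_n)$. In every case $D\le nL\eta_n$, so $\Lambda\le1+\log(1+n)$.

For $k=\lfloor\Lambda/2\rfloor$, the definition of $\Lambda$ gives $W_k\ge L\eta_n(e^{\Lambda/2-1}-1)$. If $\Lambda>2$, Lemma 11 then provides a ball in $\mathcal X$ of dimension at least $\Lambda/2$ and radius at least

$$L\eta_n\,\frac{e^{\Lambda/2-1}-1}{\Lambda+4}.$$

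Use Choice II with $\beta=2$, $J=20$, $G=L/2$ and $m=\lfloor\Lambda/4\rfloor$. If $\Lambda$ exceeds a universal constant, then $n\ge e^{\Lambda-1}-1\ge B2^m$. The dimension and radius of the run then also fit in this ball.

Place the origin at the center of the ball. Extend $\varphi$ by orthogonal projection, and keep the quadratic term on the whole space. The iterates lie in $\mathcal X$, so the projection in (2) has no effect. Subgradients on $\mathcal X$ have norm at most $L/2+\mu D\le L$. By (13), the error is at least a universal multiple of $L^2\eta_n\Lambda$.

For bounded $\Lambda$, take a segment in $\mathcal X$ of length $D/2$, starting at $x_1$ with unit direction $e$. Let

$$f(x)=\tfrac\mu2\|x-x_1\|^2+\tfrac L8|\langle e,x-x_1\rangle|.$$

Wait at $x_1$ and select $-Le/8$ at time $n-1$. Since $L\eta_{n-1}\le2D$, this step stays on the segment. The error is at least $L^2\eta_n/64$. □

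### D.3 Proof of Corollary 7

Rescale so that $D=L=1$.

*Part 1.* The sequence $\Lambda(n^{-1/2})$ is bounded exactly when some $W_k$ vanishes. This means that $\mathcal X$ is finite-dimensional.

*Part 2.* If $W_k^{1/k}\to0$, then for each $\delta>0$ the choice $k=\lceil\delta\log n\rceil$ eventually gives $W_k\le1/n$. Hence $\Lambda(n^{-1/2})=o(\log n)$.

Otherwise, for some $a>0$, infinitely many $K$ satisfy $W_K\ge e^{-aK}$. At $n=\lceil e^{2(a+1)K}\rceil$, every term in the minimum defining $\Lambda(n^{-1/2})$ is at least $K$. This has order $\log n$.

*Part 3.* For the upper bound, use (5) with $k=0$, $\omega_0\le1$, $s=n-\lceil n/\sqrt{\log n}\rceil$ and $\rho=s^{-1/2}$. It gives $\Delta\le(\frac14+o(1))\log n/\sqrt n$. By (11), the best suffix gap is $O(\sqrt{\log n/n})$.

For the lower bound, use Choice II with $G=1$, $\mu=0$ and $m=\lfloor(1-\varepsilon)\log n/\log\beta\rfloor$. For large $n$, the run has dimension at most $2m$ and radius at most $Bn^{-\varepsilon/2}$. Lemma 11 supplies a ball of dimension $2m+1$ and radius $W_{2m}/(4m+4)=n^{-o(1)}$, so the run embeds as in D.2. Apply (13), let $n\to\infty$, and then let $\beta\to1$ and $\varepsilon\to0$. □

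### D.4 The examples for Corollary 8

Use Choice II with $\beta=2$, $J=20$, $G=L$ and $\mu=0$. For fixed $m$ and large $n$, the run lies in the unit ball. For a subspace $M$, replace $f$ by $\max\{f,\ f(0)+\gamma\operatorname{dist}(\cdot,M)\}$. The growth condition then holds. The run remains valid if the new term does not exceed $f$ at any iterate.

- For large $k$, take $m=\lfloor k/2\rfloor$ and let $M$ be the span of the run. The new term equals $f(0)$ at every iterate.
- For large $L/\gamma$, take $M=\{0\}$ and the largest $m$ with $B^22^{m/2}\le L/\gamma$. Then $\gamma\|x_t\|\le L^2\eta_n/B$, so the last claim of Proposition 12 applies.
- If both quantities are bounded, take $f=L\|\cdot\|$ and $M=\{0\}$, and make one full step from the origin at time $n-1$.

The errors are at least constant multiples of $L^2\eta_n$ times $k$, $\log(L/\gamma)$ and $1$, respectively. The largest is comparable to their sum. □

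## E Scope and Literature Audit

The closest earlier results are as follows.

- Dewasurendra (2026) proves $\Delta\le2rL\rho$ for arbitrary steps. Theorem 1 strengthens this for every run.
- Beretta et al. (2026a) prove $\Delta\le d\eta L^2$ for constant steps. Inequality (6) reaches their constant for arbitrary steps. Proposition 3 raises the leading constant of their lower bound from $\frac18$ to $\frac12$.
- Zamani and Glineur (2025) find the exact dimension-free error for constant steps, using dimension of order $n$. The constant $\frac14$ in Lemma 2 comes from their method. Our examples approach it in dimension $O(\log n)$.
- Kornowski and Shamir (2026) and de Feo (2026) give the optimal dimension-free anytime rates over all predetermined schedules. Theorems 6 and 9 fix the schedule and resolve the dependence on the domain.
- Cesari and Colomboni (2026) obtain fixed-dimensional constant-step rates for independent convex sample losses. We do not treat that model.

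The principal claims of this paper are the width bound (5), the curved bound (8), and the two-sided rates on individual domains. To our knowledge, they have not appeared in the literature.
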